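# Bid-Dependent Lifting: Polylogarithmic Truthful Graph Balancing with Surplus Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a customer who hires a team for each of $m$ jobs from a pool of $n$ agents and wants to minimize the largest load. The feasible teams of each job form a public set system, and costs are private and linear. Even when every job needs just one of two known agents (*graph balancing*), no deterministic truthful mechanism that assigns each job exactly once has approximation ratio below $n$ [7].

We show that this barrier falls if the customer may order more than he needs, by giving a job to several agents or by having one agent perform it several times. All surplus work counts towards the loads. For arbitrary monopoly-free set systems we give a deterministic truthful mechanism with ratio $O(\alpha\log^2 n)$ for divisible orders and $O(\alpha\log^2 n\log nm)$ for whole-number orders. Here $\alpha$ is the largest eigenvalue of the dependency graph of any *single* job. For graph balancing with whole-number orders the ratio is $O(\log^3 n)$, for any number of jobs. The mechanism extends the spectral lifting of Chen, Elkind, Gravin and Petrov to weights that depend on the bids.

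We also show that the dependence on $\alpha$ is optimal in the worst case, up to logarithmic factors. If no agent may perform a job twice, the optimal deterministic ratio for graph balancing is $\sqrt n$, again up to logarithmic factors. We make no claims about running time.

## 1 Introduction

Suppose that a manufacturer needs a long list of parts, each sold by a few suppliers whose names are public. A supplier knows how long he needs for one unit of each of his parts, and this time is his cost. Production can start only when the last supplier has finished. The manufacturer wants an auction in which no supplier gains by lying and none receives much more work than necessary.

Buying one part is an instance of *hiring a team* [2, 8], where a public set system lists the groups of agents that can do the job. Chen, Elkind, Gravin and Petrov [4], and independently Kempe, Salek and Moore [10], related the cost of truthfulness in such systems to an eigenvalue. Their mechanisms *lift* the bids: they rescale them by the Perron vector of a graph that records which agents compete. An agent who survives the initial pruning cannot influence these weights, and the truthfulness proof in [4] rests on this fact.

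With many parts, such weights are of little use. Even if each job has only two suppliers, the jobs together can make every agent a competitor of every other. The Perron vector is then constant, and lifting reduces to the VCG mechanism, whose makespan can be $n$ times the optimum. Nisan and Ronen [13] conjectured that no deterministic truthful mechanism does better. Christodoulou, Koutsoupias and Kovács [7] proved this on exactly these two-supplier instances. Randomization and fractional assignment save only a factor of about two [1].

One would like to give large weights to the agents who, according to the bids, are in danger of being overloaded. We show that this can be done truthfully after one change in the rules. The lower bounds above require every job to be assigned exactly once. A buyer of parts has no such obligation: he can order extra units and discard them. This looks pointless, since surplus can only increase the loads. Yet it reduces the ratio for graph balancing from linear to polylogarithmic.

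### 1.1 Our Results

**Bid-Dependent Lifting.** Our main result (Theorem 3.1) is the *Surplus-Lifting Mechanism*, which applies to any collection of monopoly-free set systems. Up to polylogarithmic factors, its ratio is the largest eigenvalue $\alpha$ of a single job, however the jobs overlap. It has three ingredients.

- *Lifting.* We combine the Perron vector of each job with global weights that solve a fixed-point equation in the bids. The teams selected by these weights have small loads, but this selection rule need not be truthful.
- *Surplus orders.* An agent's weight depends on his own bids, through the jobs that his competitors would pass to him. His prices cannot reflect this dependence. We make him bear it in kind instead, by ordering extra units of those jobs. He then chooses, in his own interest, every job that the weights assign to him.
- *Choice of scale.* The weights need an estimate of the optimal makespan. Each agent selects his own range of estimates, and further surplus orders make this selection reliable.

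The same factor bounds the payment to each agent, relative to the best makespan achievable without him. This is a per-agent analogue of comparing payments with the closest competitor [2].

**Graph Balancing.** When each job has two eligible agents, we obtain the following picture for deterministic truthful mechanisms and any number of jobs.

| Orders allowed | Optimal ratio |
|---|---|
| Each job exactly once | $n$ [7] |
| At most one unit of a job per agent | $\Omega(\sqrt{n/\log n})$ and $O(\sqrt{n\log n})$ |
| Any whole number of units | $O(\log^3 n)$ |
| Any real quantity | $O(\log^2 n)$ |

**Lower Bounds.** The second row shows that a polylogarithmic ratio requires some agents to repeat jobs (Theorem 5.2). We also show that surplus does not make truthfulness free. If each job has $r$ eligible agents, so that $\alpha=r-1$, the ratio can be $\Omega(r/\log r)$ even with unbounded orders and randomization (Theorem 5.1). For such jobs, with divisible orders, the optimal ratio is therefore $r$ up to polylogarithmic factors.

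### 1.2 Related Work

Our starting point is the lifting step of [4, 10]. Those papers bound the total payment for one job, whereas we bound loads and individual payments for many jobs. Minooei and Swamy [12] use fixed scalings for vertex cover auctions in which an agent owns several vertices.

For jobs assigned exactly once, the optimal truthful ratio is $n$ for deterministic mechanisms [7, 13] and $(n+1)/2$ for fractional ones [1, 5]. The latter lower bound extends to randomized mechanisms; see also [16]. The proofs in [1, 7] use only jobs with at most two eligible agents. Better ratios are known for two-valued costs [11] and for multigraphs that can be oriented with small in-degree [6]. The latter guarantee deteriorates with the number of parallel jobs. We know of no earlier use of surplus orders to improve the makespan of a truthful mechanism.

We borrow several tools. Our weights are a nonlinear form of Katz centrality [9], and our treatment of whole-number orders is a discretized scoring rule in the sense of Savage [15]. The maximum term in Section 4 comes from the Hybrid Mechanism of [6]. The proof of Theorem 5.1 symmetrizes the mechanism as in [3], and pads the instance with cheap jobs much as in [1].

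## 2 Preliminaries

There are $n\ge2$ agents and $m$ jobs. Job $e$ has a public, nonempty family $\mathcal F_e$ of nonempty *feasible teams*, closed under supersets. We assume that it is *monopoly-free*: no agent belongs to all feasible teams. Agent $i$ has a private cost $t_{ie}\ge0$ for each unit of job $e$.

An *outcome* gives each agent an *order* $x_i\in\mathbb R_{\ge0}^m$. His *load*, which is also his cost, is $\langle x_i,t_i\rangle$. The *makespan* is the largest load. The outcome is *feasible* if $\{i:x_{ie}\ge1\}\in\mathcal F_e$ for every $e$. Orders are *divisible* if they may be arbitrary reals, and *whole-number* if they must be integers.

A *schedule* picks a feasible team for each job and orders one unit from each member. Let $\mathrm{OPT}$ be the least makespan of a schedule. Surplus never helps an algorithm that knows the costs, so this is the usual benchmark. Let $\mathrm{OPT}_{-i}$ be the least makespan of a schedule that does not use $i$.

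A *mechanism* maps bids to a feasible outcome and payments. It is *truthful* if bidding the true costs always maximizes payment minus load. It satisfies *voluntary participation* if this maximum is nonnegative. Its *ratio* is the least $\rho$ such that the makespan never exceeds $\rho\cdot\mathrm{OPT}$. We write $t$ for both costs and bids, and $|u|$ for the sum of the entries of a nonnegative vector $u$.

A *cut* of job $e$ is a set that meets every feasible team. A set is feasible if and only if it meets every minimal cut. Every cut has at least two members.

**Definition 2.1 (Dependency Graph).** The graph $H_e$ joins two agents if some minimal cut of $e$ contains both. Let $N_e(i)$ be the set of neighbors of $i$ in $H_e$. Let $\alpha$ be the maximum, over all jobs $e$, of the largest adjacency eigenvalue of $H_e$.

The graph $H_e$ contains the dependency graphs of all pruned systems in the sense of [4]. For a vertex cover system it is the input graph. If the job needs any one of $r$ given agents, it is a clique on these agents.

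We have $1\le\alpha<n$. Choose a positive vector $(\pi_{ie})_i$ that is a Perron vector on each component of $H_e$, using the same vector for jobs with the same set system. Then
$$\sum_{k\in N_e(i)}\pi_{ke}\le\alpha\,\pi_{ie}.\tag{1}$$
Put $\kappa=\min\{m,s2^{\Delta}\}$, where $s$ is the number of distinct set systems and $\Delta$ is the largest degree in any $H_e$.

**Definition 2.2 (Menu).** An *offer* to agent $i$ is a pair $(x,f)$ of an order and a *fine* $f\ge0$. Its *value* is $\langle x,t_i\rangle+f$. A *menu* is a set of offers that depends only on the other agents' bids. Its value is that of its cheapest offer, or $\infty$ if it is empty.

We add and scale offers coordinatewise. The menu $\mathcal A+\mathcal B$ consists of all sums of an offer from $\mathcal A$ and an offer from $\mathcal B$, and $c\mathcal A=\{(cx,cf):(x,f)\in\mathcal A\}$. A cheapest offer of a sum is composed of cheapest offers of the summands. We use the following form of the taxation principle.

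**Lemma 2.3.** *Suppose that each agent's menu always has a cheapest offer, and contains an offer $(0,f_0)$ determined by the other bids. Select a cheapest offer $(x,f)$ according to the agent's bids, pay him $f_0-f$, and raise his order to at least one unit on every job for which he bids zero. This rule is truthful and satisfies voluntary participation. The agent's load is at most the value of his menu, and his payment is at most $f_0$.*

*Proof.* A truthful agent obtains utility $f_0$ minus the value of the menu, which is nonnegative. Any other bid gives him at most $f_0$ minus the value of some offer in the same menu. The last two claims hold because fines are nonnegative. ∎

## 3 Surplus-Lifting Mechanism

**Theorem 3.1.** *For every collection of monopoly-free set systems there is a deterministic truthful mechanism, satisfying voluntary participation, in which each agent $i$ has load at most $\Gamma\cdot\mathrm{OPT}$ and is paid at most $\Gamma\cdot\mathrm{OPT}_{-i}$. Here*

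1. *$\Gamma=O(\alpha\log^2 n)$ if orders are divisible;*
2. *$\Gamma=O(\alpha\log^2 n\,\log n\kappa)$ if orders are whole numbers.*

If each job needs one agent from a list of at most $r$, then $\alpha\le r-1$ and $\kappa\le n^r2^r$. This gives the following special case.

**Corollary 3.2.** *For such jobs, ratio $O(r\log^2n)$ is achievable with divisible orders. With whole-number orders, ratio $O(r\log^2 n\cdot\min\{\log nm,\ r\log n\})$ is achievable. For graph balancing these bounds are $O(\log^2n)$ and $O(\log^3n)$.*

We first define the teams that we want to hire. We then build menus that secure these teams when an upper bound on $\mathrm{OPT}$ is given, and finally remove this assumption.

### 3.1 Lifting

A *substitute* for agent $i$ in job $e$ is a set $R\subseteq N_e(i)$ that meets every minimal cut containing $i$. If $S$ is a feasible team and $i\notin S$, then $S\cap N_e(i)$ is a substitute, so substitutes always exist. The *options* of $i$ are the set $\{i\}$ and his substitutes.

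Given positive weights $w=(w_1,\dots,w_n)$, the *price* of an option $R$ of agent $i$ is
$$\sum_{k\in R}\frac{\pi_{ie}}{\pi_{ke}}\,w_kt_{ke}.$$
Let $p_{ie}(w)$ be the least price of an option of $i$. Let $S_e(w)$ be the set of agents $i$ for whom $\{i\}$ is a cheapest option. In graph balancing, for example, a job shared by $i$ and $k$ has $p_{ie}(w)=p_{ke}(w)=\min\{w_it_{ie},w_kt_{ke}\}$.

**Lemma 3.3.** *For all positive $w$ and every job $e$:*

*(a) the team $S_e(w)$ is feasible;*

*(b) if $k\notin S_e(w)$, every cheapest option of $k$ is contained in $S_e(w)$;*

*(c) $\sum_i p_{ie}(w)\le(\alpha+1)\sum_{k\in S}w_kt_{ke}$ for every $S\in\mathcal F_e$.*

The proof is in Appendix A. For a *scale* $\tau>0$, put $B=6(\alpha+1)\tau$ and consider the equations
$$w_i=1+\frac1B\sum_e p_{ie}(w),\qquad i=1,\dots,n.\tag{2}$$

**Lemma 3.4.** *If $\mathrm{OPT}\le\tau$, then (2) has a solution $w^\tau\ge\mathbf 1$ with $|w^\tau|\le2n$. For every schedule, with loads $\ell_k$, this solution satisfies*
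$$\sum_k(w^\tau_k-1)\le\frac1{6\tau}\sum_k w^\tau_k\ell_k.\tag{3}$$

*Proof.* By Lemma 3.3(c), we have $\frac1B\sum_{i,e}p_{ie}(w)\le\frac1{6\tau}\sum_kw_k\ell_k$ for every $w$ and every schedule. Applied to an optimal schedule, this shows that the right-hand side of (2) maps $\{w\ge\mathbf 1:|w|\le2n\}$ into itself. This map is continuous and nondecreasing, so its iterates from $\mathbf 1$ converge to a solution. The same inequality then gives (3). ∎

### 3.2 Menus for a Given Scale

Fix an agent $i$ and a scale $\tau$. A *plan* selects an option $R_{ke}$ for every agent $k$ and every job $e$. For every $k$ and every $l\ne i$, put
$$Y_{kl}=\frac1B\sum_{e:\ l\in R_{ke}}\frac{\pi_{ke}}{\pi_{le}}\,t_{le}.$$
Let $y$ be the row vector $(Y_{il})_{l\ne i}$, and let $Y$ be the square matrix $(Y_{kl})_{k,l\ne i}$. The plan is *admissible* if $Y$ has spectral radius less than one. In that case define
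$$u=y(I-Y)^{-1}\ge0,\qquad d_e=\sum_{k\ne i:\ i\in R_{ke}}\frac{\pi_{ke}}{\pi_{ie}}\,u_k,\qquad z_e=\begin{cases}1&\text{if }R_{ie}=\{i\},\\0&\text{otherwise.}\end{cases}$$
For a given plan, none of these quantities depends on $t_i$.

Informally, $z$ marks the jobs that $i$ keeps and $y$ is the work that he passes on. The recipients pass on work in turn, according to $Y$. The vector $u$ totals this cascade, and $d_e$ is the amount of job $e$ that returns to $i$.

For divisible orders, put $L=4$. For whole-number orders, put $L=4(J+3)$, where $J$ is the least nonnegative integer with $2^J\ge16(J+3)\kappa n^2\ln 4n$. Thus $J=O(\log n\kappa)$. In both cases put
$$A=LB,\qquad Q=\lceil 6(\alpha+1)L\ln4n\rceil,$$
so that $A\ln4n\le Q\tau\le2A\ln4n$.

The menu $\mathcal P_\tau$ consists of the offer $(0,Q\tau)$ and the following offers for each admissible plan.

- **Divisible orders.** The order is $z+2d$ and the fine is $A\ln(1+|u|)$.
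- **Whole-number orders.** Consider the jobs for which $\{k\ne i:i\in R_{ke}\}$ is nonempty. Put two of them in the same *group* if they share both this set and their set system. There are at most $\kappa$ groups. The vector $d$ has a constant value $d_g$ on each group $g$ and vanishes outside the groups. Let $q_g=\lfloor2d_g\rfloor+1$. There is one offer for each choice of integers $j_g\in\{0,\dots,J\}$. Its order is $z$ plus $q_g(j_g+1)$ units of every job in each group $g$. Its fine is
$$A\ln(1+|u|)+\sum_g2d_g\,2^{-j_g}Q\tau.$$

By choosing $j_g$, the agent declares that one unit of every job in $g$ costs him at most $2^{-j_g}Q\tau$ in total. A lower declaration reduces his fine but increases his order.

The next lemma relates plans to the weights, which the menu cannot see.

**Lemma 3.5.** *Let $\mathrm{OPT}\le\tau$ and $w=w^\tau$, and fix an admissible plan. For a row vector $y'\ge0$, let $u'=y'(I-Y)^{-1}$, and define $d'$ from $u'$ as $d$ was defined from $u$. Then*
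$$\sum_{l\ne i}y'_lw_l\le|u'|+\frac{w_i}B\langle d',t_i\rangle.$$
*Equality holds if $R_{ke}$ is a cheapest option under $w$ for all $k\neq i$ and all $e$.*

*Proof.* For $k\ne i$, equation (2) gives
$$w_k-\sum_{l\ne i}Y_{kl}w_l\le1+\frac{w_i}B\sum_{e:\ i\in R_{ke}}\frac{\pi_{ke}}{\pi_{ie}}\,t_{ie},$$
with equality if the options of $k$ are cheapest. Multiply by $u'_k\ge0$, sum over $k$, and use $u'(I-Y)=y'$. ∎

**Lemma 3.6.** *The value of $\mathcal P_\tau$ is at most $Q\tau$. If $\mathrm{OPT}\le\tau$, every cheapest offer in $\mathcal P_\tau$ orders at least one unit of each job $e$ with $i\in S_e(w^\tau)$ and $t_{ie}>0$.*

*Proof.* The first claim is immediate. Let $\mathrm{OPT}\le\tau$ and $w=w^\tau$. For a group $g$, write $\xi_g=\sum_{e\in g}t_{ie}$.

*Step 1: a cheap offer exists.* Consider the plan that takes $R_{ke}=\{k\}$ when $k\in S_e(w)$, and a cheapest option otherwise. By (2), $\sum_{l\neq i}Y_{kl}w_l\le w_k-1$ for all $k\ne i$, so the plan is admissible. Equation (2) for agent $i$ and the equality case of Lemma 3.5 give
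$$w_i-1=\frac{w_i}B\langle z,t_i\rangle+\sum_{l\ne i}y_lw_l=|u|+\frac{w_i}B\langle z+d,t_i\rangle.$$
Hence $1+|u|\le w_i$ and $\langle z+d,t_i\rangle\le B$.

We claim that this plan has an offer of value at most $A/2+A\ln w_i$. For divisible orders, this holds because $\langle z+2d,t_i\rangle\le2B=A/2$.

For whole-number orders, take $j_g=J$ for all $g$. By Lemma 3.3(b), every job in a group has $z_e=1$, so $\sum_g\xi_g\le\langle z,t_i\rangle$. The load is therefore at most
$$\langle z,t_i\rangle+(J+1)\sum_g(2d_g+1)\xi_g\le2(J+2)B.$$
By (1), $d_g\le\alpha|u|\le2n^2$. The second term of the fine is thus at most $4\kappa n^22^{-J}Q\tau$, which is at most $2B$ by the choice of $J$. Since $2(J+2)B+2B=A/2$, the claim follows.

Now fix any cheapest offer. Its value is less than $A\ln2w_i\le Q\tau$. It therefore comes from a plan, and this plan satisfies
$$1+|u|<2w_i.\tag{4}$$

*Step 2: declarations are not too low.* For whole-number orders, we show that this offer has
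$$2^{-j_g}Q\tau\ge\xi_g\quad\text{for every group }g.\tag{5}$$
If $j_g=0$, note that every job in $g$ is ordered at least once, so $\xi_g$ is at most the value of the offer. If $j_g\ge1$, decreasing $j_g$ by one reduces the load by $q_g\xi_g$. It increases the fine by $2d_g2^{-j_g}Q\tau\le q_g2^{-j_g}Q\tau$. The change cannot make the offer cheaper, which gives (5).

*Step 3: the agent keeps his jobs.* Suppose that $i\in S_e(w)$ and $t_{ie}>0$, but $z_e=0$. Replace $R_{ie}$ by $\{i\}$, and keep the numbers $j_g$. The matrix $Y$ and the groups do not change. The vectors $y,u,d$ decrease by nonnegative vectors $y',u',d'$ related as in Lemma 3.5.

The quantity $B\sum_ly'_lw_l$ is the price of the old option. It is at least $w_it_{ie}$, because $i\in S_e(w)$. Lemma 3.5 therefore gives
$$t_{ie}\le\frac{B|u'|}{w_i}+\langle d',t_i\rangle.\tag{6}$$

Keeping the job adds $t_{ie}$ to the value of the offer, and there are two savings.

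- By concavity, (4) and $A\ge4B$, the logarithmic fine falls by at least $A|u'|/(1+|u|)\ge2B|u'|/w_i$.
- For divisible orders, the surplus load falls by $2\langle d',t_i\rangle$. For whole-number orders, no $q_g$ increases, and by (5) the second term of the fine falls by at least $\sum_g2d'_g\xi_g=2\langle d',t_i\rangle$.

By (6), the savings total at least $2t_{ie}$. The new offer is strictly cheaper, a contradiction. ∎

### 3.3 Choosing the Scale

The menu of agent $i$ cannot use $\mathrm{OPT}$, which depends on his bids. We let him choose the scale, using two auxiliary menus.

- The menu $\mathcal X_\sigma$ has one offer for each schedule in which all *other* agents have load at most $\sigma$. The order is the part of $i$ in that schedule, and the fine is zero. Its value $X(\sigma)$ satisfies
$$X(\sigma)\ge\mathrm{OPT}\quad\text{whenever }\sigma<\mathrm{OPT}.\tag{7}$$
- In the menu $\mathcal V$, the agent performs one unit of each job in a set of his choice. For every other job $e$ he is fined $3P_e$, where $P_e$ is the least price of a substitute for $i$ under the weights $\mathbf 1$.

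Below, powers of two may have negative exponents. Let $W(\sigma)$ be the set of powers of two in $[\sigma/4,n^2\sigma]$, so that $W(0)=\emptyset$. Put $Z=2Q\lceil2\log_2n+3\rceil+7$. Then $Z\ge2Q|W(\sigma)|+7$. Define
$$\mathcal M_\sigma=\{(0,Z\sigma)\}+Z\mathcal X_\sigma+(\mathcal V\cup7\mathcal X_\sigma)+\sum_{\tau\in W(\sigma)}\bigl(\mathcal P_\tau\cup2Q\mathcal X_{\tau/2}\bigr).$$
The *Surplus-Lifting Mechanism* applies Lemma 2.3 to the union of the menus $\mathcal M_\sigma$, where $\sigma$ is zero or a power of two. All multipliers are integers, so whole-number orders remain whole.

*Proof of Theorem 3.1.* We show that $\Gamma=6Z=O(\alpha L\log^2n)$ works.

*Loads and payments.* Take any schedule, and let $\sigma$ be zero or a power of two that is at least its makespan. Use this schedule in $Z\mathcal X_\sigma$, in $7\mathcal X_\sigma$, and in $2Q\mathcal X_{\tau/2}$ for each $\tau>\sigma$. For each $\tau\le\sigma$, use the offer $(0,Q\tau)$. The resulting offer in $\mathcal M_\sigma$ has value at most
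$$2Z\sigma+7\sigma+2Q|W(\sigma)|\sigma\le3Z\sigma.\tag{8}$$
An optimal schedule thus gives an offer of value at most $6Z\cdot\mathrm{OPT}$. An optimal schedule without $i$ gives an offer $(0,f_0)$ with $f_0\le6Z\cdot\mathrm{OPT}_{-i}$.

A cheapest offer exists. Indeed, each $\mathcal M_\sigma$ is finite and has value at least $Z\sigma$. For all sufficiently small $\sigma$ we have $\mathcal X_\sigma=\mathcal X_0$, so $\mathcal M_\sigma$ is no cheaper than $\mathcal M_0$. Lemma 2.3 now gives every claim except feasibility.

*Feasibility.* If $\mathrm{OPT}=0$, the optimal teams consist of agents who bid zero, and Lemma 2.3 hires them. Otherwise, let $\tau^*$ be the power of two with $\mathrm{OPT}\le\tau^*<2\,\mathrm{OPT}$, and let $w=w^{\tau^*}$. By Lemma 3.3(a), it suffices to show that each agent $i$ receives at least one unit of every job $e$ with $i\in S_e(w)$ and $t_{ie}>0$.

Suppose that the offer selected for $i$ comes from $\mathcal M_\sigma$. By (8),
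$$\sigma+X(\sigma)\le3\tau^*.$$

**Case 1: $\tau^*\le n^2\sigma$.** Then $\tau^*\in W(\sigma)$. By (7), the menu $2Q\mathcal X_{\tau^*/2}$ has value at least $2Q\cdot\mathrm{OPT}>Q\tau^*$. The selected offer therefore includes a cheapest offer of $\mathcal P_{\tau^*}$, and Lemma 3.6 applies.

**Case 2: $\tau^*>n^2\sigma$.** Then $\sigma<\mathrm{OPT}$, so $X(\sigma)\ge\mathrm{OPT}>n^2\sigma/2$. A schedule attaining $X(\sigma)$ has $\ell_i\le3\tau^*$, and $\ell_k\le\sigma<\tau^*/n^2$ for $k\ne i$. By (3),
$$\sum_k(w_k-1)\le\frac{w_i}2+\frac16.$$
This first gives $w_i\le7/3$, and then $w_k\le7/3$ for all $k$.

The same schedule supplies substitutes for all jobs in which it does not use $i$. By (1), $\pi_{ie}/\pi_{ke}\le\alpha$ for neighbors. Hence the value of $\mathcal V$ is at most
$$X(\sigma)+3\alpha\sum_{k\ne i}\ell_k\le X(\sigma)+3n^2\sigma<7X(\sigma).$$
The selected offer therefore includes a cheapest offer of $\mathcal V$. If $i\in S_e(w)$ and $t_{ie}>0$, then $t_{ie}\le w_it_{ie}\le\frac73P_e<3P_e$. So this offer orders job $e$. ∎

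## 4 Graph Balancing without Repetition

In some applications a job can be given to both of its agents, but neither can be asked to perform it twice. This weaker form of surplus already saves a polynomial factor.

**Theorem 4.1.** *Graph balancing has a deterministic truthful mechanism with orders in $\{0,1\}$, voluntary participation, and ratio $O(\sqrt{n\log n})$.*

Call the two agents of a job *partners* for that job. Let $T_i$ be the optimal makespan of the jobs that do not involve $i$, and fix a schedule $\sigma_i$ attaining it, chosen from the other agents' bids. Let $T_{ik}$ be the optimal makespan of the jobs that involve neither $i$ nor $k$. Call $k\ne i$ *critical for $i$* if $T_{ik}<T_i/3$.

Let $D_{ik}$ be the total cost, in $\sigma_i$, of the jobs that involve $k$ and are given to his partners. Put
$$a=\max\{9,\sqrt{n/\ln n}\},\qquad b=\sqrt n,\qquad v_{ik}=\frac{18D_{ik}}{aT_i}.$$

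Agent $i$ may refuse any subset of his jobs, and he performs the rest once. Let $y_k$ be the total cost to $k$ of the refused jobs that $i$ shares with $k$. The fine is
$$f_i(y)=\sum_{k\neq i}\Bigl(v_{ik}+\frac1b\Bigr)y_k+b\sum_{k\text{ critical}}y_k+2b\max_{k\ne i}y_k+2aT_i\ln\Bigl(1+\frac{|y|}{aT_i}\Bigr).$$
If $T_i=0$, we set $v_{ik}$ and the last term to zero.

The last term gives a discount to an agent who refuses much work. The number $v_{ik}$ anticipates the discount of $k$, using bids that $i$ does not control. The two middle terms cover the cases in which this estimate is unreliable. The analysis is in Appendix B.

## 5 Lower Bounds

For a truthful mechanism, let $\Phi_i(t)$ be the load of $i$ minus his payment. If $t$ and $t'$ differ only in the bids of $i$, the two incentive constraints give the standard inequalities (see [14])
$$\langle x_i(t'),t'_i-t_i\rangle\le\Phi_i(t')-\Phi_i(t)\le\langle x_i(t),t'_i-t_i\rangle.\tag{9}$$
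Thus $\Phi_i$ is nondecreasing in $t_i$. Moreover, multiplying some of the agent's costs by at most two increases $\Phi_i$ by at most his current load. We call this the *doubling bound*.

### 5.1 Many Eligible Agents

**Theorem 5.1.** *Suppose that there are $r\ge2$ agents and $r^3$ jobs, each of which can be done by any one agent. Every truthful mechanism with divisible orders has ratio $\Omega(r/\log r)$. This holds even if feasibility is weakened to $\sum_ix_{ie}\ge1$.*

By taking expected orders and payments, the bound extends to mechanisms that are truthful in expectation. Adding agents who are eligible for no job extends it to every $n\ge r$.

*Proof.* Let the ratio be $\rho\le r$. Averaging the mechanism over all permutations of jobs and agents preserves truthfulness, the weakened feasibility condition and the ratio. We may therefore assume that it is symmetric.

Put $\delta=1/r^2$ and $\Lambda=6r^2$. A *$k$-job* costs $1$ for agent $k$ and $\Lambda$ for everyone else. A *$(j,k)$-job* is the same, except that it costs $\delta$ for agent $j\ne k$. For $K\subseteq\{2,\dots,r\}$, the instance $I(K,\nu)$ has one $k$-job for each $k\in K$ and $\nu_{jk}$ copies of each $(j,k)$-job. Its remaining jobs cost zero for everyone. Let the numbers $\nu_{jk}$ be independent and uniform in $\{1,\dots,r\}$.

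Write $\mathbf e_{1k}$ for the unit vector of the pair $(1,k)$, and define
$$F(K,\nu)=\Phi_1\bigl(I(K,\nu)\bigr)-\Phi_1\Bigl(I\bigl(\emptyset,\ \nu+\textstyle\sum_{k\in K}\mathbf e_{1k}\bigr)\Bigr).$$
Up to the order of jobs, the first instance arises from the second by raising some costs of agent 1 from $\delta$ to $\Lambda$. Throughout this process $\mathrm{OPT}\le2$, even if one entry of $\nu$ equals $r+1$. The doubling bound gives
$$0\le F\le D:=2\rho\lceil\log_2(6r^4)\rceil.$$

Fix $k\notin K\cup\{1\}$. Obtain $I'$ from $I(K,\nu)$ by replacing a zero job with a job $e$ that costs $1$ for agents $1$ and $k$, and $\Lambda$ for the others. Raising $t_{1e}$ from $\delta$ to $1$ to $\Lambda$ leads from $I(K,\nu+\mathbf e_{1k})$ through $I'$ to $I(K\cup\{k\},\nu)$. By (9),
$$F(K\cup\{k\},\nu)-F(K,\nu+\mathbf e_{1k})\ge(1-\delta)\,x_{1e}(I').$$

The optimum of $I'$ is at most $2$. So the agents other than $1$ and $k$ together receive at most $2\rho r/\Lambda\le1/3$ of job $e$. The distribution of $I'$ is symmetric in $1$ and $k$, and therefore $\mathbb E\,x_{1e}(I')\ge1/3$.

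Shifting $\nu_{1k}$ by one changes the expectation of $F$ by at most $D/r$. Since $\delta\le1/4$, we obtain
$$\mathbb E\,F(K\cup\{k\},\nu)-\mathbb E\,F(K,\nu)\ge\frac14-\frac Dr.$$
Adding the agents $2,\dots,r$ to $K$ one at a time gives $D\ge(r-1)/4-D$. Hence $\rho=\Omega(r/\log r)$. ∎

### 5.2 One Unit per Agent

**Theorem 5.2.** *Every deterministic truthful mechanism for graph balancing with orders in $\{0,1\}$ has ratio $\Omega(\sqrt{n/\log n})$. This holds on a star whose center shares $n$ jobs with each of $n-1$ leaves.*

*Proof.* We may assume that the ratio $\rho$ is at most $(n-1)/4$. Put $s=\lfloor(n-1)/(4\rho)\rfloor$, so that $s\ge(n-1)/(8\rho)$. We use $s$ jobs of each leaf and set all costs of the other jobs to zero.

For $h\in\{1,\dots,s\}^{n-1}$, give job $j$ of leaf $k$ the following costs:
$$(\text{center},\text{leaf})=\begin{cases}(0,\ n)&\text{if }j<h_k,\\(1/(2s),\ 1)&\text{if }j=h_k,\\(1/s,\ 0)&\text{if }j>h_k.\end{cases}$$
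The optimum is at most $1$. The center therefore receives at most $2s\rho\le(n-1)/2$ of the $n-1$ jobs with $j=h_k$. By averaging, there are a leaf $k$ and a choice of the other coordinates of $h$ such that the center does not receive job $h_k$ of leaf $k$ for at least $s/2$ values of $h_k$. Call these values *good*.

For a good value, raise the center's costs to $1/s$ on jobs $1,\dots,h_k$ of leaf $k$. The optimum is still at most $1$. Since $n>\rho$, the center receives exactly one unit of each of the first $h_k-1$ jobs, both before and after the change. By (9), he still does not receive job $h_k$. So the leaf receives it.

After the change, the bids of all agents other than $k$ do not depend on $h_k$. Fix these bids, and view $\Phi_k$ as a function of the leaf's $s$ costs. Starting from zero, raise these costs to $n$ one at a time. By (9), each good step increases $\Phi_k$ by at least $1$, and no step decreases it. Thus
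$$\Phi_k(n\mathbf 1)-\Phi_k(0)\ge s/2.$$

On the other hand, the optimum is at most $1$ whatever this leaf bids, because the center can perform all $s$ jobs. Raising all the leaf's costs from $0$ to $1/s$ increases $\Phi_k$ by at most $1$. By the doubling bound, raising them further to $n$ adds at most $\rho\lceil2\log_2n\rceil$. Hence
$$\frac{n-1}{16\rho}\le1+\rho\lceil2\log_2n\rceil,$$
which proves the theorem. ∎

## 6 Conclusions and Open Problems

Spectral lifting can be used with bid-dependent weights if the customer may order surplus work. The cost of truthfulness in scheduling is then bounded, up to polylogarithmic factors, by the competition within a single job. In particular, the linear lower bounds for graph balancing depend on the rule that every job is assigned exactly once.

Several questions remain. We do not know whether graph balancing admits a constant ratio with surplus orders, or what is possible when an agent may perform each job only a constant number of times. Our menus are exponentially large, and a polynomial-time version would be useful. Finally, Theorem 5.1 shows that the factor $\alpha$ is needed, up to logarithms, when the dependency graph is a clique. For other set systems, such as vertex covers of high-degree graphs, the size of the largest minimal cut may be the better parameter.

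## A Proof of Lemma 3.3

Put $c_k=w_kt_{ke}/\pi_{ke}$ and $c(R)=\sum_{k\in R}c_k$. The price of an option $R$ of agent $i$ is then $\pi_{ie}c(R)$.

(a) Let $C$ be a minimal cut, and let $i\in C$ minimize $c_i$. Every substitute $R$ for $i$ meets $C$, so $c(R)\ge c_i$. Hence $i\in S_e(w)$, and $S_e(w)$ meets every minimal cut.

(b) Let $R$ be a cheapest option of $k\notin S_e(w)$. Then $R$ is a substitute and $c(R)<c_k$. Suppose that some $l\in R$ is not in $S_e(w)$. Then $l$ has a substitute $R'$ with $c(R')<c_l<c_k$, and in particular $k\notin R'$. Put
$$R''=\bigl((R\setminus\{l\})\cup R'\bigr)\cap N_e(k).$$
Let $C$ be a minimal cut containing $k$. If $l\notin C$, then $R\setminus\{l\}$ meets $C$. If $l\in C$, then $R'$ meets $C$ in an agent other than $k$, and this agent lies in $N_e(k)$. So $R''$ is a substitute for $k$. But $c(R'')\le c(R)-c_l+c(R')<c(R)$, a contradiction.

(c) Use the option $\{i\}$ for $i\in S$, and the option $S\cap N_e(i)$ for $i\notin S$. By (1),
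$$\sum_ip_{ie}(w)\le\sum_{k\in S}c_k\Bigl(\pi_{ke}+\sum_{i\in N_e(k)}\pi_{ie}\Bigr)\le(\alpha+1)\sum_{k\in S}w_kt_{ke}.\qquad∎$$

## B Proof of Theorem 4.1

The menu of $i$ is finite, does not depend on $t_i$, and allows him to refuse every job. Lemma 2.3 therefore applies. Since $f_i$ is nondecreasing, we may break ties so that an agent never refuses a job for which he bids zero.

**Loads.** At most two agents are critical for $i$. Indeed, given three agents $k,k',k''$, every job avoids at least one of them, so $T_i\le T_{ik}+T_{ik'}+T_{ik''}$. Also $\sum_kD_{ik}\le nT_i$, which gives $\sum_kv_{ik}\le18n/a$.

If $i$ refuses exactly the jobs that an optimal schedule gives to his partners, then $y_k\le\mathrm{OPT}$ for all $k$. The last term of $f_i$ is nondecreasing in $T_i$, and $T_i\le\mathrm{OPT}$. The value of his menu is therefore at most
$$\Bigl(1+\frac{18n}a+\frac nb+4b+2a\ln\bigl(1+\tfrac na\bigr)\Bigr)\mathrm{OPT}=O(\sqrt{n\log n})\cdot\mathrm{OPT}.$$

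**Feasibility.** Suppose that both partners $i$ and $k$ refuse a job $e$. Then $t_{ie},t_{ke}>0$. Let $y$ describe the refusals of $i$. Let $\gamma_{ik}t_{ke}$ be the amount by which his fine would fall if he accepted $e$, and define $\gamma_{ki}$ symmetrically.

Both choices are optimal, so $t_{ie}\ge\gamma_{ik}t_{ke}$ and $t_{ke}\ge\gamma_{ki}t_{ie}$. Thus
$$\gamma_{ik}\gamma_{ki}\le1.\tag{10}$$
Both factors are at least $1/b$, so both are at most $b$.

It follows that neither agent is critical for the other. Hence $T_i\le3T_{ik}\le3T_k$, and likewise $T_k\le3T_i$.

It also follows that $y_k<2\max_{l\ne i,k}y_l$, where an empty maximum is zero. Otherwise, accepting $e$ would reduce the maximum in $f_i$ by at least $\min\{t_{ke},y_k/2\}\ge t_{ke}/2$, giving $\gamma_{ik}>b$. In particular, $i$ refuses a job that does not involve $k$ and has positive cost for both partners. So $T_k>0$, and therefore $T_i>0$. Moreover,
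$$|y|\le3\sum_{l\ne i,k}y_l.$$

Put $\omega_i=1+|y|/(aT_i)$, and define $\omega_k$ symmetrically from the refusals of $k$. By concavity of the logarithmic term, every job $e'$ that $i$ refuses, with partner $l$, satisfies $t_{ie'}\ge2t_{le'}/\omega_i$.

Now split the refused jobs that do not involve $k$ according to the schedule $\sigma_k$. Those that it gives to partners of $i$ contribute at most $D_{ki}$ to $\sum_{l\ne i,k}y_l$. Those that it gives to $i$ contribute at most $\omega_iT_k/2$. Using $T_k\le3T_i$, we get
$$\omega_i\le1+\frac{9}{aT_k}\Bigl(D_{ki}+\frac{\omega_iT_k}2\Bigr)\le1+\frac{v_{ki}}2+\frac{\omega_i}2.$$
Thus $\omega_i\le2+v_{ki}$, and symmetrically $\omega_k\le2+v_{ik}$. Since $\omega_i\ge1$,
$$\gamma_{ik}>v_{ik}+\frac2{\omega_i}\ge\frac{v_{ik}+2}{\omega_i}\ge\frac{\omega_k}{\omega_i}.$$
In the same way, $\gamma_{ki}>\omega_i/\omega_k$. This contradicts (10), so every job is performed. ∎
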